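# ThriftyPAM: Reproducing PAM with an Optimal Number of Distance Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning Around Medoids (PAM) is the reference algorithm for $k$-medoids clustering. BanditPAM++ reproduces its output by sampling distances. For $\sigma$-sub-Gaussian distances, gap $\Delta$ and $T$ SWAP iterations, its analysis gives $O((k+T)\,n(\sigma/\Delta)^2\log kn)$ distance computations. We present ThriftyPAM, which reproduces every step of PAM with probability $1-\delta$ using
$$O\!\left(\frac{n\sigma^2}{\Delta^2}\left(\log\frac1\delta+\frac{\log k}{k}\log T\right)\right)$$
distance computations in total. When $\sigma/\Delta$ and $n$ exceed polynomial thresholds, we prove a matching lower bound for all algorithms, even on metric data. The upper bound rests on a property of PAM itself: with $j$ medoids, the changes in loss that it must compare have variance $O(\sigma^2\log^2(2j)/j)$. We also prove an instance-wise bound that needs no knowledge of the gaps. For metrics, we remove the sub-Gaussian assumption.

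## 1 Introduction

In $k$-medoids clustering we are given a dataset $\mathcal X$ of $n$ points and a dissimilarity $d$. We seek a set $M\subset\mathcal X$ of $k$ medoids with small loss
$$L(M)=\frac1n\sum_{s\in\mathcal X}\min_{m\in M}d(m,s).$$
Since $d$ is arbitrary, the problem applies to strings, trees and other objects that are costly to compare. Algorithms are therefore measured by the number of distances they compute.

PAM [4] builds a solution greedily and improves it by swaps, reading all $n^2$ distances. The main theorem on BanditPAM++ [1, Theorem 4] recovers PAM's output with probability $1-o(1)$ from $O(n\log kn)$ distances. That statement treats the number of steps and the ratio $\sigma/\Delta$ as constants. It leaves open whether the logarithm is needed and how the total cost depends on $k$ and $T$.

**Contributions:** We answer both questions in the same model.

- We prove the bound in the abstract (Theorem 4). The factor $k+T$ and the term $\log n$ both disappear. For constant $\sigma/\Delta$, success probability $1-o(1)$ costs $O(n\,\omega(n))$ for any $\omega(n)\to\infty$.
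- We prove that this bound is optimal up to an absolute constant, jointly in $n,k,T,\sigma/\Delta$ and $\delta$ (Theorem 5 and Corollary 1).
- We give an instance-wise bound that charges each point for its hardest step only (Theorem 3). At error probability $1/n$, our bound for the SWAP phase is smaller than that of [1] by a factor of order $kT/\log^2k$.
- For any metric, we show that $\sigma$ can be replaced by the loss of the best single medoid, which need not be known (Theorem 6).

## 2 Related Work

FastPAM1 and FasterPAM [5] reduce the arithmetic in PAM but read quadratically many distances. Adaptive sampling was applied to a single medoid in [6, 7] and to all steps of PAM in [2, 1]. BanditPAM++ caches distances across steps, but its complexity bound takes no credit for the cache.

The closest later work is OneBatchPAM [3]. It follows FasterPAM using one batch of $4D^2\Delta^{-2}\log(2Tn/\delta)$ reference points, where $D$ is the largest distance and $\Delta$ is a gap defined for that algorithm. Its union bound adapts to PAM, so removing the linear factor $T$ is not new in itself. Relative to that bound, we remove $\log n$, reduce the weight of $\log T$ by a factor $k/\log k$, and adapt to the gap of each point. We also reduce the cost of the SWAP phase by a factor of order $k/\log^2k$, even for $\delta=1/n$.

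We know of no earlier lower bound for reproducing PAM under a gap assumption. The $\Omega(nk)$ bound of [18] concerns constant-factor approximation.

We use several ideas from elsewhere. Avoiding a union bound over arms is familiar from best-arm identification [8, 9], as are lower bounds by change of measure [10]. The decay of greedy gains is classical [11], and [2] remarks informally that confidence intervals should shrink during BUILD. Our control of the SWAP phase adapts the averaging argument for the cup game [12]. Lemma 2 follows the pattern of strong XOR lemmas [13, 14]. Theorem 6 uses importance sampling of the kind in [15, 16].

## 3 Preliminaries and Background

**Notation:** Throughout, $n>k\ge2$ and $0<\delta\le1/4$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $\wedge,\vee$ denote minimum and maximum. Let $S$ be a uniform point of $\mathcal X$ and $d(M,s)=\min_{m\in M}d(m,s)$, so that $L(M)=\mathbb E\,d(M,S)$. Put $\mu_x=L(\{x\})$ and $\mu^*=\min_x\mu_x$. The *row* of $x$ is the function $d(x,\cdot)$. Theorems 1–4 and their proofs hold unchanged if $S$ has any known distribution on $\mathcal X$.

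**PAM:** Let $M_0=\emptyset$. In a BUILD step $t\le k$, the *options* are the sets $M_{t-1}+x$ with $x\notin M_{t-1}$. In a SWAP iteration $t>k$, they are the sets $M_{t-1}-m+x$ with $m\in M_{t-1}$ and $x\notin M_{t-1}$, together with $M_{t-1}$ itself, called *stop*. PAM takes $M_t$ to be the option of least loss. Ties are broken by a fixed order with stop first. We write $T$ for the number of SWAP iterations, including the one that stops.

**Gaps:** The *gap* of an option $M'$ at step $t$ is $L(M')-L(M_t)$. An instance *has gaps* $(\Delta_B,\Delta_S)$ if every option other than $M_t$ has gap at least $\Delta_B>0$ during BUILD and at least $\Delta_S>0$ during SWAP. We put $\Delta=\Delta_B\wedge\Delta_S$.

**Sub-Gaussian rows:** Except in Theorem 6, we assume that each $Z_x=d(x,S)-\mu_x$ is $\sigma$-sub-Gaussian for a known $\sigma$. That is, $\mathbb E e^{\lambda Z_x}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Define
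$$h_j=\sigma\sqrt{2\log 2j},\qquad r_j=\frac{2h_j}{j},\qquad v_j=h_jr_j=\frac{4\sigma^2\log 2j}{j}.$$
The sequence $r_j$ is decreasing. When discussing step $t$, we write $j=t\wedge k$.

## 4 ThriftyPAM: Algorithmic Improvements to BanditPAM++

We make two changes to BanditPAM++. Our confidence intervals narrow as the number of medoids grows, and an option is accepted only after its loss has been computed exactly. All theorems are proved in the Appendix.

### 4.1 Variance Decay

For $t\ge2$, define the gain of PAM's step and the best gain from a pure insertion:
$$g_t=L(M_{t-1})-L(M_t),\qquad G_t=\max_x\,[L(M_{t-1})-L(M_{t-1}+x)].$$
A swap removes a medoid, so $G_t$ can increase during SWAP. It cannot increase much, however long PAM runs.

**Theorem 1.**

(a) $\sum_{t\ge2}g_t\le h_k$, and $G_t\le r_j$ for $2\le t\le k+1$.

(b) For $t>k$, we have $G_t\le g_t+r_k$ and $G_t\le(3+\log k)\,r_k$.

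(c) At most $k$ SWAP iterations have $G_t>2r_k$. We call these *exceptional*.

(d) If the instance has gaps $(\Delta_B,\Delta_S)$, then $\Delta_B\vee\Delta_S\le r_k$.

Let $S_1,S_2,\dots$ be independent copies of $S$. At step $t\ge2$, we estimate the loss of an option by
$$\hat L_N(M')=L(M_{t-1})+\frac1N\sum_{i=1}^N\big[d(M',S_i)-d(M_{t-1},S_i)\big].$$
At step 1 we use the plain sample mean. Put $\lambda_t=\log 2k$ if step $t$ is exceptional and $\lambda_t=1$ otherwise.

**Theorem 2.** If $M'$ is an option with gap $D$ at step $t$ and $0<\varepsilon\le r_j$, then
$$\Pr\left(|\hat L_N(M')-L(M')|>\frac{\varepsilon+D}{4}\right)\le4\exp\left(-\frac{cN\varepsilon^2}{\lambda_tv_j}\right).$$

The intervals of [1] have $\sigma^2$ in place of $\lambda_tv_j$.

### 4.2 Exact Acceptance

Define the weight of step $t$ by
$$\beta_t(\delta)=\begin{cases}v_t\log(2t/\delta),&t\le k,\\ v_k\,[\log(2k)\log(2k/\delta)+\log t],&t>k.\end{cases}$$
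The algorithm takes a guess $\gamma_t>0$ of the gap at each step. The guesses are fixed in advance, and a poor guess affects only the cost. For each *level* $q\in\mathbb Z$, let
$$\varepsilon_{t,q}=2^q\gamma_t,\qquad N^\circ_{t,q}=\frac{C_0\,\beta_t\big(\delta/(1+|q|)\big)}{\varepsilon_{t,q}^2},\qquad N_{t,q}=\lceil N^\circ_{t,q}\rceil,$$
where $C_0$ is a large absolute constant.

**Algorithm 1 (ThriftyPAM).** Use one sequence $S_1,S_2,\dots$ for the whole run, and cache every distance computed. At step $t=1,2,\dots$:

1. Give every option the largest level $q$ with $\varepsilon_{t,q}\le r_j$.
2. Call an option $M'$ at level $q$ *exact* if it is stop or if $N_{t,q}\ge n$. Its *key* is then $L(M')$, obtained by computing the full row of the inserted point, if there is one. The key of any other option is $\hat L_{N_{t,q}}(M')-\varepsilon_{t,q}$.
3. Select the option with the smallest key, breaking ties as PAM does. If it is not exact, lower its level by one, update its key, and repeat this line.
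4. Make the selected option the current medoid set. If it is stop, return it.

The rows of the current medoids are always cached. Hence an option that inserts $x$ needs new distances only from the row of $x$. Correctness depends on one option per step, namely PAM's. An error on another option causes extra work but no wrong decision.

## 5 Analysis of the Algorithm

Let $\mathcal W=\bigcup_tM_t$ be the set of points that PAM ever selects. For $x\notin\mathcal W$, let $\Delta_{x,t}$ be the minimum of $r_j$ and the gaps of the options that insert $x$ at step $t$. Put $\ell_{x,t}=3+|\log_2(\Delta_{x,t}/\gamma_t)|$.

**Theorem 3.** With probability at least $1-\delta$, Algorithm 1 agrees with PAM at every step and computes at most
$$n|\mathcal W|+C\sum_{x\notin\mathcal W}\min\left[n,\ \max_t\frac{\beta_t(\delta/\ell_{x,t})}{\Delta_{x,t}^2}\right]$$
distances. The minimum is read as $n$ if some $\Delta_{x,t}=0$.

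Summing the per-step bound of [1, Theorem 3] with a common $\sigma$ gives terms $\sum_t\sigma^2\log(kn)/\Delta_{x,t}^2$. Theorem 3 replaces this sum by a maximum and $\sigma^2$ by about $\sigma^2/j$.

With $\delta=1/n$ and the uninformed guess $\gamma_t=\sigma$, the factors $\ell_{x,t}$ can be dropped. Indeed, $\ell_{x,t}=O(\log n)$ unless $\Delta_{x,t}<\sigma/n$, and in that case the minimum is $n$. For this $\delta$ the bound also holds in expectation, since a failed run costs at most $n^2$.

**Theorem 4.** Suppose the instance has gaps $(\Delta_B,\Delta_S)$. Take $\gamma_t=\Delta_B$ during BUILD and $\gamma_t=\Delta_S$ during SWAP. With probability at least $1-\delta$, Algorithm 1 agrees with PAM at every step and computes at most
$$Cn\sigma^2\left[\frac{\log(1/\delta)}{\Delta_B^2}+\frac{\log k}{k}\cdot\frac{\log k\,\log(k/\delta)+\log T}{\Delta_S^2}\right]\tag{1}$$
distances. This is
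$$O\!\left(\frac{n\sigma^2}{\Delta^2}\left(\log\frac1\delta+\frac{\log k}{k}\log T\right)\right),\tag{2}$$
and $T\le6\sigma^2/\Delta^2$ holds automatically.

For the lower bound, let $\mathcal I(\Delta_B,\Delta_S,T)$ be the class of $n$-point instances with $\sigma$-sub-Gaussian rows and gaps $(\Delta_B,\Delta_S)$ on which PAM stops within $T$ SWAP iterations. An algorithm may know all these parameters, and it need only output PAM's final medoids.

**Theorem 5.** Let $T\ge2$, $\Delta_B\vee\Delta_S\le c\sigma/(k+T)^7$ and $n\ge C(\sigma/\Delta)^3\log(n/\delta)$. Suppose an algorithm outputs PAM's final medoids with probability at least $1-\delta$ on every metric instance in $\mathcal I(\Delta_B,\Delta_S,T)$. Then on some such instance its expected number of distance computations is at least
$$cn\sigma^2\left[\frac{\log(1/\delta)}{\Delta_B^2}+\frac{\log k}{k}\cdot\frac{\log(T/\delta)}{\Delta_S^2}\right].$$

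In this range, the BUILD term of (1) is optimal and its SWAP term is optimal within $O(\log^2k)$. With a common gap, the bounds match.

**Corollary 1.** Let $2\le T\le\infty$, $\Delta\le c\sigma/k^7$ and $n\ge C(\sigma/\Delta)^3\log(n/\delta)$. The optimal worst-case number of distance computations for finding PAM's medoids on $\mathcal I(\Delta,\Delta,T)$ with error probability $\delta$ is
$$\Theta\!\left(\frac{n\sigma^2}{\Delta^2}\left(\log\frac1\delta+\frac{\log k}{k}\log\Big(T\wedge\frac\sigma\Delta\Big)\right)\right).$$

For metrics, no tail assumption is needed.

**Theorem 6.** Let $d$ be any metric with gaps $(\Delta,\Delta)$ on which PAM stops within $T$ SWAP iterations. Given $\Delta$ and $T$, one can reproduce every step of PAM with probability at least $1-\delta$. The expected number of distance computations is bounded by (2) with $\mu^*$ in place of $\sigma$.

**Note on assumptions:** The proof of [1, Theorem 4] uses a common sub-Gaussian parameter for the observations at every step, together with a cap on $T$. We need the parameter only for the first BUILD step, and we need no cap. The hard instances of Theorem 5 satisfy the sub-Gaussian assumption at every step.

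**Complexity in $k$:** If $T$ is at most polynomial in $k$, then (2) is $O(n\sigma^2\Delta^{-2}\log(1/\delta))$. The whole run then costs no more than the standard bound for finding its first medoid.

Gaps must shrink as $k$ grows, by Theorem 1(d). To account for this, suppose that $\Delta_{x,t}=\Omega(r_j)$ for all $x\notin\mathcal W$ and all $t$, and that $T=O(k)$. Theorem 3 with $\delta=1/n$ gives $O(nk\log k\log n)$. For large $n$, the bound of [1] with a common $\sigma$ is at least of order $nk^3\log n/\log k$, because every gap in BUILD step $t\ge2$ is at most $r_t$.

## 6 Conclusions and Limitations

We determined the number of distances needed to reproduce PAM under the sub-Gaussian and gap assumptions, in the range of Corollary 1. We did not optimize the exponents that define this range. When the two phases have very different gaps, a factor $O(\log^2k)$ remains between our bounds.

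Our results concern distance computations. Every step still does arithmetic on cached values, and the cache stores all distances computed. We report no experiments and make no claim about wall-clock time.

# Appendix

## A Proofs of Theorems 1, 2, 3 and 4

We use three standard facts [17, Chapter 2].

- The maximum of $j$ centered $\sigma$-sub-Gaussian variables has mean at most $\sigma\sqrt{2\log j}$.
- A centered $\tau$-sub-Gaussian $Z$ satisfies $\Pr(|Z|>y)\le2e^{-y^2/2\tau^2}$ and $\mathbb EZ^{2i}\le2\,i!\,(2\tau^2)^i$. Conversely, if $\mathbb Ee^{X^2/\tau^2}\le4$, then $X-\mathbb EX$ is $C\tau$-sub-Gaussian.
- (Bernstein.) Suppose $\mathbb E|X|^i\le\frac{i!}{2}\nu w^{i-2}$ for all integers $i\ge2$. Then the mean of $N$ independent copies of $X$ differs from $\mathbb EX$ by more than $y$ with probability at most $2\exp(-Ny^2/(2\nu+2wy))$.

The first fact, applied to the variables $-Z_m$, gives
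$$\min_{m\in M}\mu_m\le L(M)+h_j\qquad(1\le|M|\le j).\tag{3}$$
We also use *diminishing returns*: the quantity $L(M)-L(M+x)=\mathbb E(d(M,S)-d(x,S))_+$ does not increase as $M$ grows. Finally, $L(M_t)\le\mu^*$ for every $t\ge1$.

**Proof of Theorem 1.** (a) By (3), $\sum_{u=2}^tg_u=\mu^*-L(M_t)\le h_j$. During BUILD, $g_t=G_t$ is nonincreasing by diminishing returns. Hence $G_t\le h_t/(t-1)\le r_t$. Diminishing returns also gives $G_{k+1}\le G_k$.

(b) Write $M=M_{t-1}$ and $r=r_k$. Let $m_0\in M$ have the smallest $\mu_m$. For each $s$,
$$\sum_{m\in M-m_0}[d(M-m,s)-d(M,s)]\le d(m_0,s)-d(M,s),$$
because at most one summand is nonzero and each set $M-m$ contains $m_0$. Take expectations and use (3). Some $m\in M$ then satisfies
$$L(M-m)-L(M)\le h_k/(k-1)\le r.\tag{4}$$
By diminishing returns, removing this $m$ from $M+x$ also costs at most $r$. Therefore $g_t\ge G_t-r$.

Now fix $t>k$. For $1\le i\le t-k$, let $a_i$ be the average of $g_u,\dots,g_t$, where $u=t-i+1$. The set $M_t\setminus M_{u-1}$ has at most $i$ elements, so
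$$ia_i=L(M_{u-1})-L(M_t)\le L(M_{u-1})-L(M_{u-1}\cup M_t)\le iG_u.$$
Thus $a_i\le G_u\le g_u+r$. For $i\ge2$, substituting this in $ia_i=(i-1)a_{i-1}+g_u$ gives
$$a_{i-1}\le a_i+\frac r{i-1}.$$
Let $i=k\wedge(t-k)$. If $i=k$, then $a_i\le h_k/k\le r$. Otherwise $a_i\le G_{k+1}\le r$. Summing the recurrence gives $g_t=a_1\le(2+\log k)r$, and so $G_t\le(3+\log k)r$.

(c) An exceptional step has $g_t>r=2h_k/k$, and the gains sum to at most $h_k$.

(d) Step $k$ has at least two options, and all their gaps are at most $g_k\le r$. If step $k+1$ makes a swap, then stop has gap $g_{k+1}\le G_{k+1}\le r$. If it stops, then (4) provides a swap with gap at most $r$. ∎

**Lemma 1.** Let $0\le X\le b+|Z|$, where $Z$ is centered and $2\sigma$-sub-Gaussian and $b\ge h_j$. Suppose $\mathbb EX\le u$ and $u\ge b/j$. Then the mean of $N$ independent copies of $X$ differs from $\mathbb EX$ by more than $y$ with probability at most
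$$2\exp\left(-\frac{cNy^2}{b(u+y)}\right).$$

*Proof.* Write $h=h_j\ge\sigma$, and let $i\ge2$. On the event $|Z|\le4h$ we have $X^i\le(5b)^{i-1}X$. On its complement, $X\le(5b/4h)|Z|$. The complement has probability at most $2(2j)^{-4}\le j^{-2}$, and $\mathbb EZ^{2i}\le(i!)^2(3h)^{2i}$. By Cauchy–Schwarz,
$$\mathbb EX^i\le(5b)^{i-1}u+\frac{i!\,(4b)^i}{j}\le5\,i!\,(5b)^{i-1}u.$$
Apply Bernstein's inequality with $\nu=50bu$ and $w=5b$. ∎

**Proof of Theorem 2.** For $t=1$, use the sub-Gaussian tail bound. For stop, the estimate is exact. In the remaining cases write $M=M_{t-1}$, $h=h_j$ and $r=r_j$, so that $\varepsilon\le r\le h$. Let $M'$ insert $x$. Then $d(M',S)-d(M,S)=B-A$, where
$$A=d(M,S)-d(M+x,S),\qquad B=d(M',S)-d(M+x,S).$$
Both are nonnegative. We apply Lemma 1 to each with $y=(\varepsilon+D)/8$. Any difference $Z_x-Z_{x'}$ is $2\sigma$-sub-Gaussian, by Cauchy–Schwarz.

By (3), some $m_0\in M$ has $\mu_{m_0}\le\mu^*+h\le\mu_x+h$. Hence $A\le h+|Z_{m_0}-Z_x|$. Theorem 1 gives $\mathbb EA\le G_t\le3\lambda_tr$. With $b=h$ and $u=3\lambda_tr$, and since $y^2/(u+y)$ increases with $y$,
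$$\frac{y^2}{b(u+y)}\ge\frac{\varepsilon^2}{256\,\lambda_thr}.$$

During BUILD, $B=0$. If $M'$ removes $m$, then $B=(d(M',S)-d(m,S))_+$. By (3), some $m_1\in M'$ has $\mu_{m_1}\le L(M')+h\le\mu_m+D+h$. Hence $B\le h+D+|Z_{m_1}-Z_m|$. By Theorem 1(b),
$$\mathbb EB=\mathbb EA-g_t+D\le r+D.$$
With $b=h+D$ and $u=r+D$,
$$\frac{y^2}{b(u+y)}\ge\frac1{128}\cdot\frac{\varepsilon+D}{h+D}\cdot\frac{\varepsilon+D}{r+D}\ge\frac{\varepsilon^2}{128\,hr}.$$
A union bound over $A$ and $B$ completes the proof. ∎

**Proof of Theorem 3.** PAM's trajectory is deterministic. We define all events below along that trajectory, so Theorem 2 applies although the samples are reused.

Put $\xi_t=(\delta/2k)^{10}$ if $t$ is exceptional and $\xi_t=(\delta/2t)^{10}$ otherwise. Take $C_0$ large. For $\varepsilon=\varepsilon_{t,q}\le r_j$ and $N\ge2^iN^\circ_{t,q}$, the bound of Theorem 2 is then at most
$$4\big(\xi_t(1+|q|)^{-10}\big)^{2^i}.\tag{5}$$
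By Theorem 1(c),
$$\sum_t(t\wedge k)\,\xi_t\le2(\delta/2)^{10}\le10^{-6}\delta.\tag{6}$$
Changing $q$ by one changes $\beta_t(\delta/(1+|q|))$ by a factor of at most 2. So lowering a level multiplies $N^\circ_{t,q}$ by a factor between 2 and 8. At every level used, $N^\circ_{t,q}\ge C_0v_j/r_j^2\ge1$, so $N_{t,q}\le2N^\circ_{t,q}$.

*Correctness.* Let $\mathcal E$ be the event that $\hat L_{N_{t,q}}(M_t)-\varepsilon_{t,q}\le L(M_t)$ for all $t$ and $q$ with $\varepsilon_{t,q}\le r_j$. By (5) with $i=0$ and by (6), $\Pr(\mathcal E)\ge1-\delta/2$.

Assume $\mathcal E$, and suppose the algorithm has reached $M_{t-1}$. The key of $M_t$ never exceeds $L(M_t)$, so neither does the key of any selected option. The accepted option is exact, and ties follow PAM's order. It must therefore be $M_t$. By induction, the whole run agrees with PAM.

*Cost.* The rows of $\mathcal W$ cost at most $n|\mathcal W|$, and no row costs more than $n$. Fix $x\notin\mathcal W$ with all $\Delta_{x,t}>0$. Let $q_{x,t}$ be the largest level with $\varepsilon_{t,q}\le\Delta_{x,t}/2$. Since $1+|q_{x,t}|\le\ell_{x,t}$,
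$$N_x:=\max_tN^\circ_{t,q_{x,t}}\le16C_0\max_t\frac{\beta_t(\delta/\ell_{x,t})}{\Delta_{x,t}^2}.$$

Consider an option $M'$ with gap $D$ that inserts $x$ at step $t$. Put $\varepsilon=\varepsilon_{t,q_{x,t}}\le D/2$. On $\mathcal E$, this option can be selected at level $q_{x,t}-i$, with $i\ge0$, only if its estimate at that level satisfies
$$L(M')-\hat L(M')\ge D-\varepsilon>(D+\varepsilon)/4.\tag{7}$$
By (5), event (7) has probability at most $4\xi_t^{2^i}$. The next level uses at most $2\cdot8^{i+1}N_x$ entries of the row.

Let $Y_x$ be the sum of $8^{i+1}$ over all triples $(t,M',i)$ for which (7) holds. At most $t\wedge k$ options insert $x$ at step $t$. Therefore
$$\mathbb EY_x\le\sum_t(t\wedge k)\sum_{i\ge0}4\cdot8^{i+1}\xi_t^{2^i}\le64\sum_t(t\wedge k)\xi_t\le\delta/2.$$
All estimates use prefixes of one sequence. So on $\mathcal E$ the row of $x$ costs at most $(n\wedge2N_x)(1+Y_x)$. By Markov's inequality,
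$$\sum_x(n\wedge2N_x)Y_x\le\sum_x(n\wedge2N_x)$$
with probability at least $1-\delta/2$. This proves the bound. ∎

**Proof of Theorem 4.** Theorem 1(d) gives $\Delta_{x,t}\ge\gamma_t$, so $q_{x,t}\ge-1$ in the preceding proof. Hence
$$N_x\le\max_tN^\circ_{t,-1}=4C_0\max_t\beta_t(\delta/2)/\gamma_t^2.$$
For $t\le k$ we have $\beta_t(\delta/2)\le C\sigma^2\log(1/\delta)$, because $\log^2(2t)/t$ is bounded. For $t>k$ we use $\log t\le\log2k+\log T$. These give the two terms of (1).

Every step except the first and the last gains at least $\Delta$. By Theorem 1(a) and (d),
$$|\mathcal W|\le k+T-1\le1+h_k/\Delta\le2v_k/\Delta^2\le6\sigma^2/\Delta^2.$$
This bounds $T$. It also shows that (1) absorbs $n|\mathcal W|\le 2nv_k/\Delta^2$. Finally, (2) follows because $\log^3k/k$ is bounded. ∎

## B Proofs of Theorem 5 and Corollary 1

We construct a metric on which PAM solves a sequence of search problems. Its final medoids record the parity of the answers. We first show that this parity is expensive to find.

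**Lemma 2.** Let $0<p\le1/2$, $0<\theta\le1/4$ and $\delta\le10^{-5}$. There are $U\ge1$ groups of $K$ sources, each source being a finite string of independent bits. Let $z_1,\dots,z_U$ be independent fair bits. If $z_u=1$, one uniformly chosen source in group $u$ has Bernoulli$(p+\theta)$ bits. All other sources have Bernoulli$(p)$ bits. Any algorithm that finds $\bigoplus_uz_u$ with error probability at most $\delta$ reads at least $cUKp\,\theta^{-2}\log(U/\delta)$ bits in expectation.

*Proof.* Assume that no bit is read twice, and include the algorithm's own randomness in the transcript. The likelihood of a transcript factors over the groups, so the $z_u$ are independent given the transcript. Let $e_u$ be the posterior probability of the less likely value of $z_u$. The conditional error probability is at least
$$\frac12\Big(1-\prod_u(1-2e_u)\Big)\ge\frac13\Big(1\wedge\sum_ue_u\Big).$$
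By Markov's inequality, $\sum_ue_u\le30\delta$ with probability at least $0.9$. On that event, at most $U/10$ of the $e_u$ exceed $\zeta=300\delta/U$. So the average over $u$ of $\Pr(e_u>\zeta)$ is at most $0.2$.

Let $P_{u,z}$ be the law of the transcript given $z_u=z$. Let $A_u$ be the event that the posterior probability of $z_u=1$ is at most $\zeta$. Then $P_{u,1}(A_u)\le2\zeta$. The same bound with 0 and 1 exchanged gives
$$P_{u,0}(A_u)\ge1-2\zeta-2\Pr(e_u>\zeta),$$
whose average over $u$ is at least $1/2$. By data processing,
$$\sum_u\mathrm{KL}(P_{u,0}\|P_{u,1})\ge\sum_u\Big[P_{u,0}(A_u)\log\frac1{2\zeta}-\log2\Big]\ge\frac U2\log\frac U{2400\delta}\ge cU\log\frac U\delta.$$

Let $n_u$ be the number of reads in group $u$. The law $P_{u,1}$ is a uniform mixture over the $K$ choices of biased source. Convexity and the chain rule for KL divergence give
$$\mathrm{KL}(P_{u,0}\|P_{u,1})\le\frac{\mathbb E[n_u\mid z_u=0]}K\cdot\frac{\theta^2}{(p+\theta)(1-p-\theta)}\le\frac{8\theta^2}{pK}\,\mathbb En_u.$$
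Sum over $u$. ∎

### B.1 The construction

Fix a small absolute constant $c_0$. Then take $c$ in Theorem 5 small enough and $C$ large enough. Put $U=T-1$, $\Lambda=k+U$, and
$$a=c_0\sigma,\quad H=a\sqrt{\log2k},\quad p=\frac1{10k},\quad\tau=\frac{16\Delta_S}H,\quad\tau'=\frac{12\Delta_B}a,\quad\eta=20(\Delta_B+\Delta_S).$$
The hypothesis on the gaps ensures that
$$2\tau\le p,\qquad2\tau'\le\tfrac14,\qquad\Delta_B\vee\Delta_S\le Hp/20,\qquad2000\Lambda^7\eta\le a.$$

We define a symmetric *affinity* $\alpha$ with $\alpha(x,x)=2H$ and all other values in $[0,H]$. Then $d=2H-\alpha$ is a metric, because its nonzero values lie in $[H,2H]$. PAM maximizes the *value*
$$V(M)=\frac1n\sum_s\max_{m\in M}\alpha(m,s).$$
We write $V_Y(M)$ for the part of this sum with $s\in Y$. Affinities not specified below are zero.

**Facilities.** Each facility has a public *label* $(u,i,o)$, consisting of a stage $u\in\{1,\dots,\Lambda\}$, an input bit and an output bit.

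- Stage 1 has one *default* facility labelled $(1,0,0)$. It also has $K_1=\lfloor n/400\rfloor$ *hidden* facilities labelled $(1,0,1)$.
- Each stage $u\ge2$ has a pair of default facilities labelled $(u,0,0)$ and $(u,1,1)$.
- Each stage $u>k$ also has $K=\lfloor n/(400U)\rfloor$ pairs of hidden facilities, labelled $(u,0,1)$ and $(u,1,0)$.

The two members of a pair are *twins*. There are at most $n/100$ facilities, and any two have affinity $a$.

Draw independent fair bits $z_u$ for $u\in\{1,k+1,\dots,\Lambda\}$. If $z_u=1$, *plant* a uniformly chosen hidden facility (for $u=1$) or hidden pair (for $u>k$) of that stage. The *rank* $\rho_x$ is 2 for planted facilities, 1 for defaults, and 0 otherwise.

**Clients.** All other points are clients. Among them choose disjoint regions $Q_0,Q_1,R,\Gamma$, each of size $N=\lfloor n/5\rfloor\ge n/6$. Put $Q=Q_0\cup Q_1$. Given the ranks, the following random choices are independent.

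- A facility of stage $u$ has affinity $a$ to all of $Q_{u\bmod2}$.
- A facility $x$ of stage 1 also has affinity $a$ to each point of $Q_0$ with probability $1/2+\rho_x\tau'$.
- Each facility $x$ has affinity $H$ to each point of $R$ with probability $p_x$. Here $p_x=p$ in stages up to $k$, and $p_x=p+\rho_x\tau$ in later stages.

**Scores.** The region $\Gamma$ forces PAM to visit the stages in order. Two facilities *conflict* in any of three cases: their stages are equal; their stages differ by at least $k$; or their stages are consecutive and the earlier output differs from the later input.

Put $J(x,y)=-3\Lambda^4$ for a conflicting pair. Put $J(x,y)=(k+1)(u-1)$ for a nonconflicting pair at stages $u$ and $u+k-1$. Put $J=0$ otherwise. The *score* of a set $M$ of at most $k$ facilities is the integer
$$\Phi(M)=-\sum_{x\in M}\mathrm{stage}(x)+\sum_{\{x,y\}\subset M}J(x,y).$$
Since $J\le\Lambda^2$, a set with a conflict has score at most $-2\Lambda^4$. A conflict-free set has score at least $-\Lambda^2$.

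There are at most $4\Lambda$ labels. Choose disjoint cells in $\Gamma$, one for each label and one for each pair of distinct labels. There are at most $10\Lambda^2$ cells, so each can have size at least $n/(100\Lambda^2)$. To give a cell *worth* $w$, give its points affinity $wn/|\text{cell}|$ to all facilities bearing its label or labels.

Give each pair cell worth $\eta(\Lambda^2-J)\in[0,4\Lambda^4\eta]$. Give each single-label cell the worth that brings the total of that label to $\eta(20\Lambda^5-u)$, where $u$ is its stage. These worths are nonnegative, and all resulting affinities are at most $2000\Lambda^7\eta\le a$.

If $M$ consists of $i\le k$ facilities with distinct labels, inclusion–exclusion gives
$$V_\Gamma(M)=\kappa_i+\eta\Phi(M),\qquad\kappa_i=\eta\Big(20\Lambda^5i-\tbinom i2\Lambda^2\Big).$$
If a label repeats, then $V_\Gamma(M)\le20\Lambda^5\eta(i-1)$. In either case, a set with a conflict has $V_\Gamma(M)\le\kappa_i-2\Lambda^4\eta$.

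### B.2 Typical instances

Let $\Psi(M)=\frac{HN}n\big(1-\prod_{x\in M}(1-p_x)\big)$. This is the mean of $V_R(M)$ given the ranks. Call the instance *typical* if the following hold.

1. $|V_R(M)-\Psi(M)|\le\Delta/4$ for all sets $M$ of at most $k$ facilities.
2. For each $x$ of stage 1, $V_Q(\{x\})$ is within $\Delta/4$ of its mean given the ranks.
3. Each point of $R$ has affinity $H$ to at most $pn/25$ facilities.

The mean in condition 3 is at most $pn/50$, and $p\ge\Delta/H$. By Hoeffding's inequality and a union bound, the instance is atypical with probability at most $5n^k\exp(-c'n\Delta^2/H^2)$ for an absolute $c'>0$. Since $k\log2k\le\sigma/\Delta$, the hypothesis on $n$ makes this at most $\delta^{10}/(2n^2)$.

**Lemma 3.** A typical instance belongs to $\mathcal I(\Delta_B,\Delta_S,T)$. PAM's final set contains exactly one facility of stage $\Lambda$, and its output bit is $\bigoplus_uz_u$.

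*Proof.* *Sub-Gaussian rows.* Apply condition 1 to singletons, and use condition 3. Each row of $\alpha$ then exceeds $a$ on at most $n/k$ points, where it is at most $2H$. Hence
$$\mathbb E\exp\big(\alpha(x,S)^2/4a^2\big)\le e^{1/4}+2k/k\le4.$$
For small $c_0$, the centered rows are therefore $\sigma$-sub-Gaussian. So are the centered changes in loss from inserting $x$ and removing $m$, since those changes are bounded in absolute value by $\alpha(x,S)+\alpha(m,S)$.

*Clients are never chosen.* For sets of at most $k$ facilities with all $p_x\le2p$, the derivative $\partial\Psi/\partial p_x$ lies in $[H/8,H/4]$. So adding a facility to a set of fewer than $k$ facilities gains at least $Hp/8-\Delta/2\ge Hp/10$.

A nonempty set of facilities already gives every facility affinity at least $a$. Adding a client to it therefore gains at most $2H/n+Hp/25\le Hp/20$. As long as all medoids are facilities, a client option thus trails every facility option in BUILD steps $t\ge2$ by at least $Hp/20$. In SWAP it trails stop by the same amount.

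At step 1, a client has value at most $a/100+Hp/20\le a/50$, while a facility has value at least $a/6$. So every client option has gap at least $\Delta_B\vee\Delta_S$, and we need only compare sets of facilities.

*Comparing facility options.* The part of $V(M)$ coming from the facilities themselves depends only on $|M|$. Two options at one step differ in at most two members, so their values of $\Psi$ differ by at most $4\tau\cdot H/4=16\Delta_S$. This gives the following rule:

(∗) A conflict-free option beats any option with a lower score and no larger $V_Q$ by at least $\eta-16\Delta_S-\Delta/2\ge\Delta_B\vee\Delta_S$.

*BUILD.* At step 1, the facilities of stage 1 beat all others by (∗). They share the same score and the same $\Psi$. The unique one of highest rank leads the rest by at least $a\tau'/6-\Delta\ge\Delta_B$. Its output is $z_1$.

Suppose that before step $t\le k$ the medoids form a conflict-free set with stages $1,\dots,t-1$. A conflict-free extension uses a stage in $\{t,\dots,k\}$ and has $J=0$ on all its pairs. So the unique option of highest score adds the stage-$t$ default with the matching input. It also covers all of $Q$. By (∗), PAM chooses it with gap at least $\Delta_B$, and the output bit is unchanged.

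*SWAP.* A conflict-free set of $k$ facilities occupies consecutive stages $u,\dots,u+k-1$. Call it a *window at $u$*. It covers all of $Q$ and has score $u-1-k(k+1)/2$. One swap from a window at $u$ gives either a conflict or a window at $u-1$, $u$ or $u+1$.

Suppose $u\le U$. By (∗), the best options replace stage $u$ by a facility of stage $u+k$ with the matching input. Exactly one member of each twin pair qualifies. The unique one of highest rank leads the rest by at least $\tau H/8-\Delta/2\ge\Delta_S$. It flips the bit exactly when $z_{u+k}=1$.

Suppose $u=U+1$. By (∗), only another window at $u$ can compete with stop. Replacing a medoid by its twin flips both bits, which creates a conflict with a neighboring stage. Any other replacement within a stage occurs in a stage above $k$ and lowers the rank. It therefore loses at least $\Delta_S$.

Thus PAM stops in SWAP iteration $U+1=T$, with the required gaps and the stated output. ∎

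### B.3 Completing the proofs

**Proof of Theorem 5.** View the algorithm as a randomized decision tree that never repeats a query. Repeat it a constant number of times and take the majority answer, so that its error on typical instances is at most $\delta^{10}/2$. By Lemma 3, it finds $\bigoplus_uz_u$ on our random instance with error at most $\delta^{10}<10^{-5}$. Each distance query reveals at most one random affinity.

We apply Lemma 2 twice. Each time, the rest of the instance, including its bits $z_u$, is treated as the algorithm's own randomness.

- Take one group, whose $K_1$ sources are the rows on $Q_0$ of the hidden stage-1 facilities. The base probability is $1/2$ and $\theta=2\tau'$. The expected cost is at least $cn\sigma^2\Delta_B^{-2}\log(1/\delta)$.
- Take $U$ groups of $K$ sources, each source being the two rows on $R$ of a hidden pair. The base probability is $p$ and $\theta=2\tau$. The expected cost is at least $cn\,pH^2\Delta_S^{-2}\log(T/\delta)$.

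Here $pH^2=c_0^2\sigma^2\log(2k)/(10k)$. The expected cost is at least half the sum of the two bounds. Atypical instances contribute $O(1)$ to it, so some typical instance has the claimed cost. ∎

**Proof of Corollary 1.** For the upper bound, run Algorithm 1 and halt it if it exceeds the budget (2), with $T$ replaced by $T\wedge6\sigma^2/\Delta^2$.

For the lower bound, put $T'=T\wedge\lfloor(\sigma/\Delta)^{1/8}\rfloor$. If the constant $c$ in the corollary is small enough, then $T'\ge2$ and Theorem 5 applies to $\mathcal I(\Delta,\Delta,T')\subset\mathcal I(\Delta,\Delta,T)$. Finally, $\log T'=\Omega(\log(T\wedge\sigma/\Delta))$. ∎

## C Proof of Theorem 6

Compute the rows of three independent uniform points. Let $x_0$ be the one with the smallest mean, and put $\mu=\mu_{x_0}\ge\mu^*>0$. If $m^*$ is the best single medoid, the triangle inequality gives $\mu_x\le\mu^*+d(m^*,x)$. By Markov's inequality, $\Pr(\mu>(1+y)\mu^*)\le y^{-3}$. Integrating gives $\mathbb E\mu^2\le7(\mu^*)^2$.

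Define
$$w(s)=d(x_0,s)+3\mu,\qquad\pi(s)=\frac{w(s)}{4\mu n},\qquad d'(x,s)=4\mu\left(\frac{d(x,s)}{w(s)}\wedge1\right).$$
Then $\pi$ is a known probability distribution, and a value of $d'$ costs one distance computation. Since $0\le d'\le4\mu$, its centered rows are $2\mu$-sub-Gaussian under $\pi$. The loss of this new instance is
$$L'(M)=\frac1n\sum_s\big(d(M,s)\wedge w(s)\big).$$

If $d(M,x_0)\le3\mu$, then $d(M,s)\le w(s)$ for all $s$, so $L'(M)=L(M)$. Otherwise both $d(M,s)$ and $w(s)$ are at least $3\mu-d(x_0,s)$, so $L(M)\ge L'(M)\ge2\mu$.

Every set on PAM's trajectory has loss at most $\mu^*\le\mu$. By induction, PAM has the same trajectory under $L'$, and each gap $D$ becomes at least $D\wedge\mu$. Losses are nonnegative, so $\Delta\le g_k\le\mu^*$. The new instance therefore still has gaps $(\Delta,\Delta)$.

Apply Theorem 4 to it with $\sigma=2\mu$, halting at the budget (2). Taking the expectation over $\mu$ completes the proof. ∎
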